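\documentclass[12pt]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defi}[thm]{Definition}
\newtheorem{alg}[thm]{Algorithm}

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\operatorname{\mathbb E}}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\F}{\mathcal F}
\newcommand{\Cone}{\mathcal C_K}
\newcommand{\Ball}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\newcommand{\st}[1]{|#1|_{\mathrm s}}
\newcommand{\wk}[1]{|#1|_{\mathrm w}}
\newcommand{\dint}{\,\mathrm d}
\DeclareMathOperator{\Int}{INT}

\title{Solvable Linear Problems: Critical Cones\\ and Error Guarantees without Norm Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
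\maketitle

\begin{abstract}
We approximate a bounded linear operator between separable Banach spaces with prescribed absolute error and confidence. The algorithms are randomized, evaluate linear functionals, and decide by themselves when to stop. No bound on the norm of the input is given.

Consider the cone on which a strong seminorm is at most $K$ times a weak one, with strict inequality for some input. We find a critical value of $K$ that does not depend on the operator. Below this value the problem is solvable on the cone if and only if it is solvable on the unit ball of the strong seminorm. Above it, the problem is solvable on the cone if and only if it is solvable on the whole space.

If all continuous linear functionals may be used, the operators solvable on the whole space are exactly those that are $p$-summing for some $p<1$. Between Hilbert spaces these are the Hilbert--Schmidt operators. With the same information, a deterministic convergence rate $n^{-a}$ on the unit ball with $a>1$ can always be attained with an error guarantee on the whole space, up to a logarithmic factor. The logarithm is not needed if the source space is K-convex. For $a=1$ the problem may be unsolvable.
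\end{abstract}

\section{Introduction}

Let $S\colon X\to Y$ be a bounded linear operator between separable real Banach spaces. The task is to approximate $Sf$ for an unknown $f$ from a class $\F\subset X$, using finitely many values $f(x)$ at nodes $x$ from a measurable space $G$. We always assume one of the following two settings.
\begin{itemize}
\item[(C)] Every $x\in G$ defines a continuous linear functional $f\mapsto f(x)$ on $X$, and $x\mapsto f(x)$ is measurable. This covers function values on spaces of continuous functions. It also covers \emph{linear information}, where $G$ is the unit ball of $X^*$ with its weak$^*$ Borel sets, so that by scaling all of $X^*$ is available.
\item[(M)] The space $X$ is continuously embedded in $L_0(\pi)$ for a probability measure $\pi$ on $G$, for example $X=L_q(\pi)$. An algorithm has to succeed for every measurable representative of the input.
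\end{itemize}
Following Kunsch, Novak, and Rudolf~\cite{KNR19}, we call a randomized algorithm $Q$ \emph{$(\eps,\delta)$-approximating} on $\F$ if, for every $f\in\F$, it stops almost surely and
\[
 \P\{\|Q(f)-Sf\|\le\eps\}\ge 1-\delta .
\]
The operator $S$ is \emph{solvable} on $\F$ if such an algorithm exists for all $\eps,\delta>0$. Nodes may be chosen adaptively. The \emph{cost} is the number of values used, and its expectation is denoted by $\bar n(Q,f)$. It need not be bounded on $\F$.

In~\cite{KNR19} it is shown that the integral $\Int(f)=\int f\dint\pi$ is solvable on the moment cones
\[
 \F_{p,q,K}=\{f\in L_q(\pi)\mid \|f-\Int(f)\|_q\le K\,\|f-\Int(f)\|_p\},\qquad 1\le p<q,
\]
but not on spaces like $L_q([0,1])$ or $C^\infty([0,1])$. The authors ask which linear problems are solvable, by deterministic or by randomized algorithms, on general cones
\begin{equation}\label{eq:cone}
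 \Cone:=\{f\in X\mid \st f\le K\,\wk f\}.
\end{equation}
Here we let $\st\cdot$ and $\wk\cdot$ be continuous seminorms on $X$, and we assume throughout that
\begin{equation}\label{eq:ass}
 \wk\cdot\le C_0\,\st\cdot
 \qquad\text{and}\qquad
 \st{f_0}<K\,\wk{f_0}\quad\text{for some } f_0\in X .
\end{equation}
We write $\Ball:=\{f\in X\mid \st f\le1\}$.

The answer is expressed through convergence in measure. In setting (C) every probability measure on $G$ is called \emph{admissible}; in setting (M) only $\pi$ is. We say that $S$ is \emph{continuous in measure} on $\F$ if there is an admissible $\mu$ such that $Sf_k\to Sf$ whenever $f_k,f\in\F$ and $f_k\to f$ in $\mu$-measure. Further, put
\begin{equation}\label{eq:beta}
 \beta_\mu:=\sup\Bigl\{\limsup_{k\to\infty}\wk{h_k}\Bigm| h_k\in\Ball,\ h_k\to0\text{ in $\mu$-measure}\Bigr\},
 \qquad
 \beta:=\inf_{\mu\text{ admissible}}\beta_\mu .
\end{equation}
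This number depends on the two seminorms and on the available information, but not on $S$. We prove the following.
\begin{itemize}
\item \emph{Cones} (Theorem~\ref{thm:cone}). Under assumption~\eqref{eq:ass},
\begin{align*}
 K\beta<1:&\qquad S\text{ solvable on }\Cone\iff S\text{ solvable on }\Ball,\\
 K\beta>1:&\qquad S\text{ solvable on }\Cone\iff S\text{ solvable on }X.
\end{align*}
For $K\beta=1$ either equivalence can fail. Proposition~\ref{prop:det} is the deterministic counterpart in setting (C).

\item \emph{Balls and whole spaces} (Theorems~\ref{thm:convex} and~\ref{thm:summing}). On a closed convex class, $S$ is solvable if and only if it is continuous in measure, and then i.i.d.\ nodes suffice. With linear information, $S$ is solvable on $X$ if and only if it is $p$-summing for some $p\in(0,1)$.

\item \emph{The cost of a guarantee} (Theorem~\ref{thm:cost}). Suppose that linear information is available and that the Gelfand numbers
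\[
 c_n(S):=\inf\{\|S|_V\|\mid V\subset X\text{ closed subspace},\ \operatorname{codim}V<n\}
\]
satisfy $c_n(S)\le D\,n^{-a}$ with $a>1$. Then for $\eps>0$ and $0<\delta\le1/2$ there is an algorithm $Q$ that is $(\eps,\delta)$-approximating on all of $X$, with
\begin{equation}\label{eq:cost}
 \bar n(Q,f)\le C_a\Bigl(1+\bigl(R\log(2+R)\bigr)^{1/a}\Bigr)\log\delta^{-1},
 \qquad R:=\frac{D\,\|f\|}{\eps}.
\end{equation}
If $X$ is K-convex, for instance a closed subspace of $L_p$ with $1<p<\infty$, then $\log(2+R)$ can be omitted, with a constant that also depends on $X$. For $a=1$ there are operators that are not solvable on $X$ at any cost.
\end{itemize}

Up to a factor of two, $c_n(S)$ is the minimal error on the unit ball of deterministic algorithms that use fewer than $n$ functionals, see~\cite{TWW88}. If $c_n(S)\asymp D\,n^{-a}$, a deterministic algorithm that is given the bound $\|f\|$ therefore needs about $R^{1/a}$ functionals in the worst case. By~\eqref{eq:cost}, for $a>1$ randomization replaces this prior knowledge at almost no extra cost, and no cone condition is required. The constant $C_a$ does not depend on the spaces or their dimensions.

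Section~\ref{sec:UB} contains the algorithms. Section~\ref{sec:LB} contains the necessary conditions, which hold for all measurable algorithms. The difficulty there is that an algorithm may depend discontinuously on exact data, so inputs that are close in measure need not lead to similar runs.

\subsubsection*{Historical remarks.}
Bahadur and Savage 1956~\cite{BS56} showed that a mean cannot be estimated with guaranteed accuracy on large classes of distributions. Topological conditions for the existence of sequential procedures appear in Hoeffding and Wolfowitz 1958~\cite{HW58} and Singh 1963~\cite{Si63}, and the covering argument of Proposition~\ref{prop:suff} belongs to that tradition. For recent work on the mean see~\cite{HMN26}. These papers treat a given i.i.d.\ sample.

Cones were introduced as input classes by Hickernell and his coauthors~\cite{CDHHZ14,HJLO13}. The closest general result is due to Krieg and Kritzer 2024~\cite{KK24}: if $S$ and a second linear operator $T$ can both be approximated deterministically on the unit ball, with bounded cost for each accuracy, then $S$ is solvable on $\{\|f\|\le K\|Tf\|\}$ for every $K$. This is a sufficient condition, and it falls under the case $\beta=0$.

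Estimating a Hilbert norm of a residual from Gaussian measurements is standard, see~\cite{HMT11}. For other norms, Andoni, Krauthgamer, and Razenshteyn~\cite{AKR18} proved that sketches of constant size exist essentially only if the space embeds into $\ell_p$ with $p<1$. Their model is different, with finite-dimensional inputs and a bounded number of bits. That $p$-summing operators with $p<1$ are dominated by convergence in probability is a theorem of Maurey~\cite{Ma72}; what we add is the equivalence with solvability. Algorithm~\ref{alg:main} uses the Gaussian method of Math\'e~\cite{Ma91}. Applying that method to the residual of a deterministic approximation goes back to Heinrich~\cite{He92}, who considered Sobolev balls of known radius.

\subsubsection*{Outlook.}
We do not know whether the factor $\log(2+R)$ in~\eqref{eq:cost} is necessary. Also, \eqref{eq:cost} compares with the deterministic rate on the ball. Randomized algorithms on the ball can be faster~\cite{He92,Ma91}, and we do not know whether their rate can always be retained. For cones with $K\beta<1$ whose strong seminorm is the norm of $X$, it can be retained, see Theorem~\ref{thm:twostage}.

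\section{Three algorithms and their analysis}\label{sec:UB}

\subsection{Sequential sampling with i.i.d.\ nodes}

\begin{prop}\label{prop:suff}
If $S$ is continuous in measure on a set $\F\subset X$, then $S$ is solvable on $\F$. The nodes can be taken i.i.d., and the expected cost is finite for each $f\in\F$.
\end{prop}

\begin{proof}
Let $\mu$ be the measure in question. Convergence in $\mu$-measure is described by the pseudometric $d(f,u):=\int\min\{|f-u|,1\}\dint\mu$. It is implied by norm convergence, so $(\F,d)$ is separable. By continuity and the Lindel\"of property there are $u_j\in\F$ and $r_j>0$, $j\in\N$, such that every $f\in\F$ satisfies $d(f,u_j)<r_j$ for some $j$, and
\[
 f\in\F,\quad d(f,u_j)<3r_j\quad\Longrightarrow\quad\|Sf-Su_j\|\le\eps .
\]
Choose $n_j\ge j$ with $\sum_{n\ge n_j}\exp(-2nr_j^2)\le2^{-j}\delta$. Draw independent nodes $x_1,x_2,\ldots\sim\mu$ and let
\[
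 d_n(f,u):=\frac1n\sum_{i=1}^n\min\{|f(x_i)-u(x_i)|,1\}.
\]
Stop at the first $n$ for which some $j$ with $n_j\le n$ satisfies $d_n(f,u_j)\le2r_j$, and return $Su_j$ for the least such $j$.

An error above $\eps$ requires an index $j$ with $d(f,u_j)\ge3r_j$ to pass this test. By Hoeffding's inequality this has probability at most $\delta$. If $d(f,u_j)<r_j$, the probability of continuing beyond step $n\ge n_j$ is at most $\exp(-2nr_j^2)$.
\end{proof}

\subsection{Two stages for subcritical cones}

Let $n_\Ball(\eps,\delta)$ be the least $n$ such that some algorithm that never uses more than $n$ values is $(\eps,\delta)$-approximating on $\Ball$. For $K\beta<1$ the two-stage strategy of~\cite{HJLO13,KNR19} works in general, even when $\wk f$ cannot be approximated accurately.

\begin{thm}\label{thm:twostage}
Let $\st\cdot$ be the norm of $X$, let $K\beta<1$, and suppose that $n_\Ball(\eps,\delta)$ is always finite. There is a constant $C$, independent of $S$, with the following property. For $\eps>0$ and $0<\delta\le1/2$ there is an $(\eps,\delta)$-approximating algorithm on $\Cone$ that, for each $f\in\Cone\setminus\{0\}$, with probability at least $1-\delta$ has both error at most $\eps$ and cost at most
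\[
 C\log\delta^{-1}+n_\Ball\Bigl(\frac{\eps}{C\|f\|},\frac\delta2\Bigr).
\]
\end{thm}

\begin{proof}
Take an admissible $\mu$ with $K\beta_\mu<1$. There is $\alpha\in(0,1)$ with
\[
 \mu\{|f|\ge\alpha\|f\|\}\ge\alpha\qquad\text{for all }f\in\Cone .
\]
Otherwise some $h_k\in\Cone$ of norm one would tend to zero in measure, and $\wk{h_k}\ge1/K$ would contradict the choice of $\mu$. Since norm convergence implies convergence in measure, there is also $M$ with $\mu\{|f|>M\|f\|\}\le\alpha/4$ for all $f\in X$.

Evaluate $|f|$ at $m:=\lceil8\alpha^{-2}\log(4/\delta)\rceil$ independent $\mu$-distributed nodes, and let $\hat q$ be the $\lceil\alpha m/2\rceil$-th largest value. By Hoeffding's inequality, $\alpha\|f\|\le\hat q\le M\|f\|$ with probability at least $1-\delta/2$. If $\hat q=0$, return $0$. Otherwise let $r$ be the least integer power of $2$ with $r\ge\hat q/\alpha$. Apply an optimal $(\eps/r,\delta/2)$-approximating algorithm for $\Ball$ to $f/r$ and multiply the result by $r$. On the above event we have $\|f\|\le r\le2M\|f\|/\alpha$, which proves the claim.
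\end{proof}

A corresponding lower bound is given in Remark~\ref{rem:LBcost}.

\subsection{A factorization through Hilbert space}\label{sec:fact}

For the rest of Section~\ref{sec:UB} we use linear information. On the whole space we cannot expect to estimate the norm of $X$ or of $Y$ from few measurements. We therefore insert a Hilbert space between the two.

For an operator $u$ on $\ell_2^d$ let $\ell(u):=(\E\|ug\|^2)^{1/2}$, where $g$ is a standard Gaussian vector. Note that $\|u\|\le\ell(u)$. Let $\kappa(E)$ be the Gaussian K-convexity constant of a Banach space $E$, see~\cite[Chapter~2]{Pi89}. It does not increase under passing to subspaces or quotients, and $E$ is called \emph{K-convex} if it is finite. We use two known results, where $C$ is an absolute constant.

\begin{prop}\label{prop:known}
\begin{itemize}
\item[\textup{(a)}] \textup{(Figiel, Tomczak-Jaegermann~\cite{FT79} and Pisier, see~\cite[Chapters~2 and~3]{Pi89}.)} For every normed space $E$ of dimension $d\ge1$ there is an isomorphism $u\colon\ell_2^d\to E$ with
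\[
 \ell(u)\,\ell\bigl((u^{-1})^*\bigr)\le C\,d\,\kappa(E).
\]
Moreover, $\kappa(E)\le C\log(1+d)$.
\item[\textup{(b)}] \textup{(Pajor, Tomczak-Jaegermann~\cite{PT86}.)} Every bounded operator $A\colon X\to\ell_2^d$ satisfies $c_n(A)\le C\,\ell(A^*)/\sqrt n$ for all $n\in\N$.
\end{itemize}
\end{prop}

Put $\lambda_m:=m+1$ for all $m\ge0$. If $X$ is K-convex, we may instead put $\lambda_m:=\kappa(X)$ for all $m\ge0$. The Hilbert spaces below have the form $H=\bigoplus_k\ell_2^{d_k}$. A \emph{standard Gaussian sequence} $g=(g^{(k)})_k$ for $H$ consists of independent standard Gaussian vectors $g^{(k)}\in\ell_2^{d_k}$. Expressions like $Bg$ denote the series over these blocks.

\begin{lem}\label{lem:fact}
Let $c_n(S)\le n^{-a}$ for all $n$, where $a>1$. There are a constant $C_a$, depending only on $a$, and a separable Banach space $Y'$ containing $Y$ isometrically, such that the following holds for all $m\ge0$. With
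\[
 n:=2^m,\qquad W_m:=C_a\,(n^{1-a}\lambda_m)^{1/2},
\]
we have $S=T+BA$ with bounded operators $T\colon X\to Y'$, $A\colon X\to H$, and $B\colon H\to Y'$, where
\begin{itemize}
\item[\textup{(i)}] $\operatorname{rank}T<n$ and $c_n(A)<W_m/\sqrt n$;
\item[\textup{(ii)}] for a standard Gaussian sequence $g$, the series $A^*g$ and $Bg$ converge almost surely in $X^*$ and $Y'$, respectively;
\item[\textup{(iii)}] $\|B\|\le W_m$ and $\E\|Bg\|\le W_m$.
\end{itemize}
\end{lem}

\begin{proof}
Embed $Y$ isometrically in $\ell_\infty$. Any restriction $S|_V$ extends to an operator $X\to\ell_\infty$ of the same norm, and the difference between $S$ and this extension vanishes on $V$. Hence there are $T_k\colon X\to\ell_\infty$ of rank less than $2^k$ with $\|S-T_k\|\le2\cdot2^{-ka}$. Let $Y'$ be the closed span of $Y$ and the ranges of all $T_k$. The operators $S_k:=T_{k+1}-T_k$ have rank $d_k\le2^{k+2}$ and norm at most $4\cdot2^{-ka}$, and
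\[
 S=T_m+\sum_{k\ge m}S_k .
\]
We omit the indices with $S_k=0$.

Write $S_k=\widetilde S_kq_k$, where $q_k\colon X\to E_k:=X/\ker S_k$ is the quotient map and $\|\widetilde S_k\|=\|S_k\|$. Let $u_k$ be the isomorphism from Proposition~\ref{prop:known}(a) for $E_k$. For $t_k>0$ put $A_k:=t_ku_k^{-1}q_k$ and $B_k:=t_k^{-1}\widetilde S_ku_k$. Then $S_k=B_kA_k$ and $\ell(A_k^*)\,\ell(B_k)\le C'\,2^{k(1-a)}\lambda_k$ with an absolute constant $C'$. Choose $t_k$ such that the two factors are equal, with common value $w_k$. Since $a>1$,
\[
 w:=\sum_{k\ge m}w_k\le C'_a\,(2^{m(1-a)}\lambda_m)^{1/2}.
\]
Now let $T:=T_m$, $H:=\bigoplus_{k\ge m}\ell_2^{d_k}$, $Af:=(A_kf)_{k\ge m}$, and $Bz:=\sum_{k\ge m}B_kz^{(k)}$. The sums $\sum\|A_k\|$, $\sum\|B_k\|$, $\sum\E\|A_k^*g^{(k)}\|$, and $\sum\E\|B_kg^{(k)}\|$ are all at most $w$. This gives (ii) and (iii). Finally, $A$ is the norm limit of its finite sections, so Proposition~\ref{prop:known}(b) yields $c_n(A)\le Cw/\sqrt n$. A sufficiently large $C_a$ gives (i).
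\end{proof}

The next estimate is the basis of Math\'e's method~\cite{Ma91}.

\begin{lem}\label{lem:mathe}
In the situation of Lemma~\ref{lem:fact}, let $g_1,\ldots,g_n$ be independent standard Gaussian sequences. Then, for $z\in H$,
\[
 \E\Bigl\|Bz-\frac1n\sum_{i=1}^n\langle z,g_i\rangle\,Bg_i\Bigr\|\le\frac{3\,W_m}{\sqrt n}\,\|z\|.
\]
\end{lem}

\begin{proof}
Let $\|z\|=1$, $\gamma_i:=\langle z,g_i\rangle$, and $\eta_i:=Bg_i-\gamma_iBz$. The centered Gaussian vectors $\eta_i$ are independent of the $\gamma_i$, so $\E\|\eta_i\|\le\E\|Bg_i\|\le W_m$ by Jensen's inequality. Up to sign, the error is
\[
 \Bigl(\frac1n\sum_i\gamma_i^2-1\Bigr)Bz+\frac1n\sum_i\gamma_i\eta_i .
\]
The first term has expected norm at most $\sqrt{2/n}\,W_m$. The second is distributed like $n^{-1}(\sum_i\gamma_i^2)^{1/2}\eta_1$ and has expected norm at most $W_m/\sqrt n$.
\end{proof}

\subsection{An algorithm for the whole space}

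For each $m$, by Lemma~\ref{lem:fact}(i), fix a continuous linear map $N\colon X\to\R^n$ with
\begin{equation}\label{eq:kernel}
 \|Ah\|\le\frac{W_m}{\sqrt n}\,\|h\|\qquad\text{for }h\in\ker N .
\end{equation}
By the Bartle--Graves theorem we can select an interpolant $s\in X$, depending continuously on $Nf$, with $Ns=Nf$ and $\|s\|\le2\|f\|$; compare~\cite[Remark~5]{KK24}.

\begin{alg}\label{alg:main}
\emph{Input:} a tolerance $\eps>0$ and access to linear functionals of $f\in X$.

For $m=6,7,\ldots$ let $n=2^m$, take the corresponding $T,A,B,N$, and proceed as follows.
\begin{enumerate}
\item Compute $Nf$ and the interpolant $s$. Let $z:=A(f-s)$ denote the unknown residual.
\item Draw new standard Gaussian sequences $g_1,\ldots,g_n$, measure $\langle z,g_i\rangle=(A^*g_i)(f-s)$, and put $\varrho_m:=\bigl(\frac1n\sum_i\langle z,g_i\rangle^2\bigr)^{1/2}$.
\item If $48\,\varrho_mW_m>\eps\sqrt n$, go to the next $m$. Otherwise draw new sequences $g_1',\ldots,g_n'$ and return
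\[
 Tf+BAs+\frac1n\sum_{i=1}^n\langle z,g_i'\rangle\,Bg_i' .
\]
\end{enumerate}
Round $m$ uses at most $4n$ continuous linear functionals.
\end{alg}

\begin{thm}\label{thm:cost}
Assume linear information, and let $c_n(S)\le D\,n^{-a}$ for all $n$, where $a>1$ and $D>0$. For $\eps>0$ and $0<\delta\le1/2$ there is an algorithm $Q$ that is $(\eps,\delta)$-approximating on $X$ and satisfies
\[
 \bar n(Q,f)\le C_a\Bigl(1+\bigl(R\log(2+R)\bigr)^{1/a}\Bigr)\log\delta^{-1},\qquad R=\frac{D\|f\|}{\eps},
\]
for all $f\in X$, where $C_a$ depends only on $a$. If $X$ is K-convex, one can achieve $\bar n(Q,f)\le C\,(1+R^{1/a})\log\delta^{-1}$ with $C$ depending only on $a$ and $\kappa(X)$.
\end{thm}

\begin{proof}
By scaling let $D=1$. Fix $f\in X$ and run Algorithm~\ref{alg:main}. The residual $z_m$ of round $m$ is not random, and $\varrho_m^2$ is distributed like $\|z_m\|^2\chi_n^2/n$. Chebyshev's inequality gives
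\begin{equation}\label{eq:rho}
 \P\{\|z_m\|/2\le\varrho_m\le2\|z_m\|\}\ge1-4\cdot2^{-m}.
\end{equation}

\emph{Cost.} Since $f-s\in\ker N$ and $\|f-s\|\le3\|f\|$, inequality~\eqref{eq:kernel} gives $\|z_m\|\le3W_m\|f\|/\sqrt n$. On the event in~\eqref{eq:rho}, the algorithm therefore does not go beyond round $m$ if
\[
 288\,\frac{W_m^2}{n}\,\|f\|\le\eps .
\]
Here $W_m^2/n$ is a constant multiple of $2^{-ma}\lambda_m$, which decreases to zero. Let $m_0\ge6$ be the first index where the inequality holds. Each round $m\ge m_0$ is passed without stopping with probability at most $1/16$, independently of the earlier rounds. The expected cost is thus at most
\[
 4\sum_{m\le m_0}2^m+4\sum_{j\ge1}2^{m_0+j}\,16^{-j}\le9\cdot2^{m_0}.
\]
Moreover, $2^{m_0}\le C(1+(R\log(2+R))^{1/a})$ if $\lambda_m=m+1$, and $2^{m_0}\le C(1+(\kappa(X)R)^{1/a})$ if $\lambda_m=\kappa(X)$, where $C$ depends only on $a$.

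\emph{Error.} With probability at least $7/8$ the event in~\eqref{eq:rho} holds for all $m\ge6$. In that case $\|z_m\|W_m/\sqrt n\le\eps/24$ in the final round. We have $Sf=Tf+BAs+Bz_m$, and the $g_i'$ are independent of the past. By Lemma~\ref{lem:mathe} the conditional expected error is at most $\eps/8$. By Markov's inequality, the total probability of an error above $\eps$ is at most $1/4$.

\emph{Confidence.} We amplify as in~\cite{NY83}. Perform $\lceil8\log\delta^{-1}\rceil$ independent runs. By Hoeffding's inequality, with probability at least $1-\delta$ more than half of the outputs are within $\eps$ of $Sf$. Select the first output that is within $2\eps$ of more than half of all outputs. On the said event it exists and has error at most $3\eps$. It lies in $Y'$, so we replace it by the first element of a fixed dense sequence in $Y$ at distance at most $4\eps$. If either selection fails, we return $0$. The resulting method is $(7\eps,\delta)$-approximating, and it remains to replace $\eps$ by $\eps/7$.
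\end{proof}

\begin{rem}[Sobolev embeddings]
For $1<p<\infty$ and integers $s>d$, the embedding $W_p^s([0,1]^d)\to L_p([0,1]^d)$ has Gelfand numbers of order $n^{-s/d}$ and a K-convex source space. With linear information it is therefore solvable on the whole Sobolev space at expected cost $C(1+(\|f\|/\eps)^{d/s})\log\delta^{-1}$.
\end{rem}

\section{Lower bounds}\label{sec:LB}

\subsection{General algorithms}

\begin{defi}
A \emph{randomized algorithm} consists of a random variable $U$ with values in a measurable space $\mathbb U$, measurable node maps $x_i\colon\mathbb U\times\R^{i-1}\to G$ for $i\in\N$, and, for every $n\ge0$, a measurable stopping set in $\mathbb U\times\R^n$ and a measurable output map $\phi_n\colon\mathbb U\times\R^n\to Y$. For an input $f$ put
\[
 y_i:=f\bigl(x_i(U,y_1,\ldots,y_{i-1})\bigr),\qquad i\in\N .
\]
The algorithm stops at the first $n$ for which $(U,y_1,\ldots,y_n)$ lies in the stopping set, and returns $\phi_n(U,y_1,\ldots,y_n)$.
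\end{defi}

The sequence $(U,y_1,y_2,\ldots)$ is called the \emph{transcript}. It is defined beyond the stopping time, and for every measurable function $f$ on $G$, whether or not $f$ belongs to the input class. Since $S$ and the information are linear, solvability is not affected by translating or scaling the class.

\subsection{Solvability forces continuity}

We add a small Gaussian perturbation to the input. The law of the transcript then depends continuously on the input, however irregular the algorithm is.

\begin{prop}\label{prop:nec}
Let $e_j\in X$ with $\sum_j\|e_j\|<\infty$, let $X_0$ be their closed linear span, and put
\[
 \mathcal P:=\Bigl\{\sum_{j\in\N}a_je_j\Bigm| |a_j|\le1\text{ for all }j\Bigr\}.
\]
If $\F_0\subset X_0$ and $S$ is solvable on $\F_0+\mathcal P$, then $S$ is continuous in measure on $\F_0$.
\end{prop}

\begin{proof}
Fix $\eps>0$ and an algorithm that is $(\eps,1/8)$-approximating on $\F_0+\mathcal P$. We find an admissible $\mu_\eps$ such that, for $f_k,f\in\F_0$,
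\begin{equation}\label{eq:goal}
 f_k\to f\text{ in $\mu_\eps$-measure}\quad\Longrightarrow\quad\limsup_{k\to\infty}\|Sf_k-Sf\|\le4\eps .
\end{equation}
The admissible measure $\sum_{m\ge1}2^{-m}\mu_{1/m}$ then proves the claim.

\emph{Step 1: The perturbation.} Let $\xi=(\xi_j)$ be a sequence of independent standard normal variables, independent of $U$. Then $\sup_j|\xi_j|/j$ is almost surely finite, and it is at most some constant $M$ with probability at least $7/8$. Choose $t>0$ with $tM\le1$ and $tM\sum_j\|Se_j\|\le\eps$. With weights $0<t_j\le t/j$ put
\[
 b_j:=t_je_j,\qquad g:=\sum_j\xi_jb_j .
\]
Then
\begin{equation}\label{eq:small}
 \P\{g\in\mathcal P\text{ and }\|Sg\|\le\eps\}\ge7/8 .
\end{equation}
In setting (C) we have $\sum_jj\,|b_j(x)|<\infty$ for every $x$. In setting (M) we take $t_j$ so small that $\pi\{j|b_j|>2^{-j}\}\le2^{-j}$. By the Borel--Cantelli lemma the same series then converges outside a $\pi$-null set $Z_0$, and we set all $b_j$ to zero on $Z_0$. In both settings, almost surely $g(x)=\sum_j\xi_jb_j(x)$ converges absolutely for all $x$.

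\emph{Step 2: The measure.} In setting (C) let $\nu_i$ be the law of the $i$-th node for the input $g$.

In setting (M) we define $\pi$-null sets $Z_0\subset Z_1\subset\ldots$ recursively. Let $\nu_i$ be the law of the $i$-th node for the input $g\,\mathbf 1_{G\setminus Z_{i-1}}$, and let $Z_i\supset Z_{i-1}$ be a $\pi$-null set carrying the singular part of $\nu_i$. We claim that, for every $\pi$-null set $Z'\supset Z_i$, the inputs $g\,\mathbf 1_{G\setminus Z'}$ and $g\,\mathbf 1_{G\setminus Z_i}$ almost surely produce the same $y_1,\ldots,y_i$. Indeed, by induction both produce the same $y_1,\ldots,y_{i-1}$ as $g\,\mathbf 1_{G\setminus Z_{i-1}}$. Their common $i$-th node thus has law $\nu_i$, and $\nu_i(Z'\setminus Z_i)=0$. From now on we use only representatives that vanish on $Z:=\bigcup_iZ_i$, also for the $b_j$. By the claim, the $i$-th node for the input $g$ then has law $\nu_i$. This law is absolutely continuous with respect to $\pi$ outside $Z$.

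Put $\mu_\eps:=\sum_i2^{-i}\nu_i$ in setting (C), and $\mu_\eps:=\pi$ in setting (M). In both cases, convergence in $\mu_\eps$-measure implies convergence in $\nu_i$-measure for every $i$.

\emph{Step 3: Densities of transcripts.} For $f\in X_0$ let $P_f$ be the law of the transcript for the input $f+g$. Write $b(x):=(b_j(x))_j\in\ell_2$. Gram--Schmidt orthogonalization gives coefficients $c_{il}$, measurable in $(U,y_1,\ldots,y_{i-1})$, such that
\[
 r_i:=b(x_i)-\sum_{l<i}c_{il}\,b(x_l)
\]
is orthogonal to $b(x_1),\ldots,b(x_{i-1})$. Put
\[
 \sigma_i:=\|r_i\|_{\ell_2},\qquad
 L_i(h):=h(x_i)-\sum_{l<i}c_{il}\,h(x_l),\qquad
 z_i:=y_i-\sum_{l<i}c_{il}\,y_l .
\]
For the input $f+g$ we have $z_i=L_i(f)+\langle\xi,r_i\rangle$.

Given $(U,y_1,\ldots,y_{i-1})$, the sequence $\xi$ is Gaussian. Its mean lies in the span of $b(x_1),\ldots,b(x_{i-1})$, and its covariance is the orthogonal projection onto the complement of that span. This follows by induction, since each step conditions a Gaussian law on one linear functional that is determined by the past; compare~\cite[Chapter~6]{TWW88}. Consequently, under $P_f$ the conditional law of $z_i$ is normal with mean $L_i(f)$ and variance $\sigma_i^2$.

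By Step 2, for $h_k,h\in X$,
\begin{equation}\label{eq:Lconv}
 h_k\to h\text{ in $\mu_\eps$-measure}\quad\Longrightarrow\quad L_i(h_k)\to L_i(h)\text{ in $P_0$-probability}.
\end{equation}
On $\{\sigma_i=0\}$ the functional $L_i$ vanishes on all finite linear combinations of the $b_j$. These are dense in $X_0$, so~\eqref{eq:Lconv} shows that $L_i(f)=0$ holds $P_0$-almost surely on $\{\sigma_i=0\}$. Comparing the conditional laws step by step, we find that the law of $(U,y_1,\ldots,y_n)$ under $P_f$ has the density
\[
 D_{f,n}=\prod_{i\le n,\ \sigma_i>0}\exp\Bigl(\frac{L_i(f)\,z_i}{\sigma_i^2}-\frac{L_i(f)^2}{2\sigma_i^2}\Bigr)
\]
with respect to its law under $P_0$.

\emph{Step 4: Conclusion.} Let $f_k\to f$ in $\mu_\eps$-measure within $\F_0$. By~\eqref{eq:Lconv}, for each $n$ we have $D_{f_k,n}\to D_{f,n}$ in $P_0$-probability. By Scheff\'e's lemma the convergence also holds in $L_1(P_0)$.

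For $h\in\F_0$ let $E_h$ be the set of transcripts on which the algorithm stops with an output within $2\eps$ of $Sh$. By~\eqref{eq:small} and Fubini's theorem, $P_h(E_h)\ge(7/8)^2>3/4$. Choose $n$ such that the part $E\subset E_f$ on which the algorithm stops by step $n$ satisfies $P_f(E)>1/2$. This event depends only on $(U,y_1,\ldots,y_n)$, so $P_{f_k}(E)>1/2$ for large $k$. Then $E\cap E_{f_k}\ne\emptyset$, and hence $\|Sf_k-Sf\|\le4\eps$. This proves~\eqref{eq:goal}.
\end{proof}

\subsection{Convex classes and the whole space}

\begin{thm}\label{thm:convex}
Let $\F\subset X$ be non-empty, closed, and convex. Then $S$ is solvable on $\F$ if and only if it is continuous in measure on $\F$. In that case it is solvable with i.i.d.\ nodes and with finite expected cost for each input.
\end{thm}

\begin{proof}
By Proposition~\ref{prop:suff} only necessity remains. Let $(u_j)$ be dense in $\F$, and choose $p_j>0$ with $\sum p_j=1$ and $\sum p_j\|u_j\|<\infty$. The point $\sum p_ju_j$ lies in $\F$, and after a translation it is $0$. Put $e_j:=p_ju_j/4$. For $|a_j|\le1$,
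\[
 2\sum_ja_je_j=\sum_j\frac{1+a_j}{2}\,p_ju_j\in\F,
\]
because $\F$ is closed, convex, and contains $0$. Hence $\frac12\F+\mathcal P\subset\F$. Also, $\F$ lies in the closed span of the $e_j$. By Proposition~\ref{prop:nec}, $S$ is continuous in measure on $\frac12\F$, and so on $\F$.
\end{proof}

Recall that $S$ is \emph{$p$-summing}, $0<p<\infty$, if there is a constant $C$ such that, for all finite families $f_i\in X$,
\[
 \sum_i\|Sf_i\|^p\le C\sup_{x\in X^*,\ \|x\|\le1}\ \sum_i|x(f_i)|^p .
\]

\begin{thm}\label{thm:summing}
For linear information the following are equivalent:
\begin{itemize}
\item[\textup{(a)}] $S$ is solvable on $X$;
\item[\textup{(b)}] $S$ is $p$-summing for every $p>0$;
\item[\textup{(c)}] $S$ is $p$-summing for some $p\in(0,1)$.
\end{itemize}
If $X$ and $Y$ are Hilbert spaces, they hold if and only if $S$ is a Hilbert--Schmidt operator.
\end{thm}

\begin{proof}
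Assume (a). By Theorem~\ref{thm:convex} there are a probability measure $\mu$ on the dual unit ball $G$ and $\alpha>0$ such that $\mu\{|f|>\alpha\}\ge\alpha$ whenever $\|Sf\|=1$. By homogeneity,
\[
 \alpha^{1+p}\,\|Sf\|^p\le\int_G|x(f)|^p\dint\mu(x)\qquad\text{for all }f\in X .
\]
Summing over a finite family gives (b), and (b) implies (c).

Assume (c). We give a short proof of the domination due to Maurey~\cite{Ma72}. Pietsch's domination theorem, which holds for $0<p<\infty$, see~\cite[Section~17.3]{Pie80}, provides a probability measure $\nu$ on $G$ with $\|Sf\|^p\le C\int|x(f)|^p\dint\nu(x)$ for all $f$. With independent $x_j\sim\nu$ and independent random signs $\theta_j$, define
\[
 \zeta:=\sum_{j\ge1}\theta_j\,j^{-1/p}\,x_j\in X^*,\qquad\|\zeta\|\le M:=\sum_{j\ge1}j^{-1/p}<\infty .
\]
Let $Sf\ne0$ and $t^p:=\frac12\int|x(f)|^p\dint\nu(x)$. Then
\[
 \sum_{j\ge1}\nu\{|x(f)|^p>j\,t^p\}\ge t^{-p}\int|x(f)|^p\dint\nu(x)-1=1 .
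\]
L\'evy's inequality for sums of independent symmetric variables yields
\[
 2\,\P\{|\zeta(f)|>t\}\ge\P\Bigl\{\sup_jj^{-1/p}|x_j(f)|>t\Bigr\}\ge1-e^{-1}.
\]
Since $t\ge(2C)^{-1/p}\|Sf\|$, the operator $S$ is continuous in measure for the law of $\zeta/M$. Proposition~\ref{prop:suff} gives (a).

In the Hilbert case, (b) with $p=2$, applied to orthonormal systems, shows that $S$ is Hilbert--Schmidt. Conversely, let $S$ be Hilbert--Schmidt with singular values $s_j$ and right singular vectors $v_j$. With independent standard normal $\xi_j$, the functional $\zeta:=\sum_js_j\xi_j\langle\cdot,v_j\rangle$ is almost surely continuous, and $\zeta(f)$ is centered normal with variance $\|Sf\|^2$. So $S$ is continuous in measure for the law of $\zeta/\max\{1,\|\zeta\|\}$.
\end{proof}

\begin{rem}[Examples, and sharpness of Theorem~\ref{thm:cost}]
The diagonal operator $(f_j)\mapsto(f_j/j)$ on $c_0$ satisfies $c_n\le1/n$. The unit vectors show that it is not $1$-summing, so it is not solvable on $c_0$. Hence the condition $a>1$ in Theorem~\ref{thm:cost} cannot be relaxed to $a\ge1$.

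With linear information, the embedding $H^s([0,1]^d)\to L_2([0,1]^d)$ is solvable on the whole space exactly for $s>d/2$. Compactness is thus not sufficient. It is not necessary either: the embedding $\ell_1\to\ell_2$ is continuous in measure for a functional with independent random signs, by the Paley--Zygmund inequality.
\end{rem}

\subsection{The critical value for cones}

Put
\[
 \Delta(f):=K\wk f-\st f,\qquad\Lambda:=KC_0+1 .
\]
Then $\Cone=\{\Delta\ge0\}$, the function $\Delta$ is positively homogeneous, and
\begin{equation}\label{eq:Lip}
 \Delta(f+h)\ge\Delta(f)-\Lambda\st h .
\end{equation}
We scale $f_0$ from~\eqref{eq:ass} so that $\Delta(f_0)\ge1+\Lambda$. Then $\Delta\ge1$ on $f_0+\Ball$.

\begin{thm}\label{thm:cone}
Assume~\eqref{eq:ass}, and let $\beta$ be given by~\eqref{eq:beta}.
\begin{itemize}
\item[\textup{(a)}] If $K\beta<1$, then $S$ is solvable on $\Cone$ if and only if it is solvable on $\Ball$.
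\item[\textup{(b)}] If $K\beta>1$, then $S$ is solvable on $\Cone$ if and only if it is solvable on $X$.
\end{itemize}
\end{thm}

\begin{proof}
Since $f_0+\Ball\subset\Cone\subset X$, one implication in each part is clear.

(a) Let $S$ be solvable on $\Ball$. By Theorem~\ref{thm:convex} it is continuous on $\Ball$ in $\mu$-measure for some admissible $\mu$. Averaging with a second admissible measure, we may also assume $K\beta_\mu<1$. Let $f_k\to f$ in $\mu$-measure within $\Cone$. If $\st{f_k}\to\infty$ along a subsequence, then along it $h_k:=f_k/\st{f_k}\in\Ball$ tends to zero in measure while $\wk{h_k}\ge1/K$, a contradiction. Hence $(f_k-f)/r\in\Ball$ for some $r>0$ and all $k$, and therefore $Sf_k\to Sf$. Now apply Proposition~\ref{prop:suff}.

(b) Let $S$ be solvable on $\Cone$, and put $\F_0:=\{\Delta\ge1\}$. Choose $e_j$ with dense span in $X$ such that $\sum\|e_j\|<\infty$ and $\Lambda\sum\st{e_j}\le1$. By~\eqref{eq:Lip} we have $\F_0+\mathcal P\subset\Cone$. By Proposition~\ref{prop:nec}, $S$ is continuous on $\F_0$ in $\mu$-measure for some admissible $\mu$. Since $K\beta_\mu>1$, there are $c>0$ and $h_j\in\Ball$ with $h_j\to0$ in $\mu$-measure and $\Delta(h_j)\ge c$.

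Let $v_k\in X$ be any sequence tending to zero in $\mu$-measure. Put
\[
 t_k:=\bigl(1+\Lambda\st{f_0}+\Lambda\st{v_k}\bigr)/c ,
\]
and choose indices $j(k)$ so large that $t_kh_{j(k)}\to0$ in $\mu$-measure. By~\eqref{eq:Lip}, both
\[
 f_0+t_kh_{j(k)}\qquad\text{and}\qquad f_0+t_kh_{j(k)}+v_k
\]
lie in $\F_0$. Both sequences converge in measure to $f_0\in\F_0$, so their images under $S$ converge to $Sf_0$. Taking the difference gives $Sv_k\to0$. Thus $S$ is continuous in measure on $X$, and Proposition~\ref{prop:suff} finishes the proof.
\end{proof}

\begin{rem}[Optimality of two stages]\label{rem:LBcost}
Let $\st\cdot$ be the norm of $X$. Suppose that, for each $f\in\Cone$ with $\|f\|\le r$, an algorithm has error at most $\eps$ and cost at most $n$ with probability at least $1-\delta$. Put $C:=1+\|f_0\|$. For $h\in\Ball$, run the algorithm on $(r/C)(f_0+h)$ and interrupt it after $n$ steps. This shows $n\ge n_\Ball(C\eps/r,\delta)$. So the second term in Theorem~\ref{thm:twostage} is optimal up to constant factors in its arguments.
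\end{rem}

\begin{rem}[Moment cones]
Consider $\F_{p,q,K}$ with $q<\infty$ and $X=L_q(\pi)$ separable. A sequence in $\Ball$ that tends to zero in measure has bounded means. It is therefore bounded in $L_q$ and tends to zero in $L_p$. Hence $\beta=0$, in agreement with the solvability for all $K$ proved in~\cite{KNR19}.

There is also a converse. In setting (M), let $X\subset L_q(\pi)$ with $q>1$ contain the constants, and assume $\st1=0$ and $\|f-\Int(f)\|_q\le C\st f$. If $K\beta<1$, then $\Cone\subset\F_{1,q,K'}$ for some $K'$. Otherwise there are $f_k\in\Cone\setminus\F_{1,q,k}$, and $h_k:=(f_k-\Int(f_k))/\st{f_k}\in\Ball$ satisfies $\|h_k\|_1\le C/k$ and $\wk{h_k}\ge1/K$, a contradiction. So if integration is unsolvable on such a space $X$, every cone~\eqref{eq:cone} of this kind with $K\beta\ne1$ on which it is solvable lies in a moment cone.
\end{rem}

\begin{rem}[Finite critical values]
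Consider integration on $[0,1]$ with function values. It is unsolvable on every class that contains $0$ and a sequence of hat functions with disjoint supports and integral one. Indeed, the finitely many nodes used for the zero input miss the $k$-th hat with probability tending to one.

Let $X=W_1^1([0,1])$, $\st f=\|f'\|_1$, and $\wk f=\max f-\min f$. Then~\eqref{eq:ass} holds for $K>1$. Hats of height $1/2$ with disjoint supports show $\beta\ge1/2$. The inequality $2\wk h\le\st h+|h(1)-h(0)|$ and a measure with atoms at $0$ and $1$ show $\beta\le1/2$. The rectangle rule solves the problem on $\Ball$. So integration is solvable on $\Cone$ for $1<K<2$. For $K\ge2$, which includes the critical value, the cone contains the hats and integration is unsolvable.

In contrast, let $X=C([0,1])$, $\st f=\|f\|_\infty+\|f\|_2$, and $\wk f=\|f\|_\infty+2\|f\|_1$. Narrow hats and the Lebesgue measure give $\beta=1$. The critical cone is $\{\|f\|_2\le2\|f\|_1\}$. Integration is solvable there, by Theorem~\ref{thm:cone}(a) applied in $L_2([0,1])$, although it is unsolvable on $X$. Hence neither part of Theorem~\ref{thm:cone} extends to $K\beta=1$.
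\end{rem}

\subsection{Deterministic algorithms}

For deterministic algorithms the error has to be at most $\eps$ for every input. In setting (C) put
\[
 \beta^{\det}:=\inf_{Z\subset G\text{ finite}}\ \sup\{\wk h\mid h\in\Ball,\ h=0\text{ on }Z\}.
\]

\begin{prop}\label{prop:det}
In setting \textup{(C)}, Theorem~\ref{thm:cone} holds for deterministic algorithms with $\beta^{\det}$ in place of $\beta$. Moreover, $S$ is deterministically solvable on $X$ if and only if $Sf$ is a linear function of the values of $f$ on a fixed finite set.
\end{prop}

\begin{proof}
Let $K\beta^{\det}<1$. Choose a finite set $Z$ and $b<1/K$ such that $\wk h\le b\st h$ whenever $h=0$ on $Z$. Given the values of $f\in\Cone$ on $Z$, pick any $s\in X$ with the same values. Then
\[
 \st{f-s}\le\st s+K\wk s+Kb\,\st{f-s}.
\]
This gives a known upper bound for $\st f$, after which a scaled algorithm for $\Ball$ applies.

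Let $K\beta^{\det}>1$, and consider an algorithm with error at most $\eps$ on $\Cone$. Let $Z$ be the set of nodes it uses for $f_0$. There is $h$ with $h=0$ on $Z$ and $\Delta(h)>0$. If $v\in X$ vanishes on $Z$, then by~\eqref{eq:Lip} both $f_0+th$ and $f_0+th+v$ lie in $\Cone$ for large $t$. They produce the same output, so $\|Sv\|\le2\eps$. By scaling, $Sv=0$. Thus $Sf$ is a linear function of the values on $Z$, and $S$ is solvable on $X$.

The reverse implications again follow from $f_0+\Ball\subset\Cone\subset X$. For an algorithm on $X$, the preceding argument works with $h=0$ and proves the last assertion.
\end{proof}

\end{document}
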